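# Flattening Distributed $K$-Level Optimization Into a Single Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed $K$-level optimization is currently solved by special-purpose algorithms, while a large toolbox exists for minimizing an average of local losses. In this work, we ask whether each worker can rewrite its own $K+1$ functions as one loss, so that minimizing the average solves the $K$-level problem. We allow arbitrary auxiliary variables and nonconvex losses, and we measure the size of a reformulation by its number of bits and the tolerance to which it must be solved. For well-conditioned problems in which no level expands distances, the optimal size on $N$ workers at fixed accuracy is $\min\{N,\exp(\tilde\Theta(\sqrt K))\}$, up to factors polynomial in $K$. Moreover, on large networks, $\tilde\Theta(\sqrt K)$ consecutive single-level problems of polynomial size are necessary and sufficient. Finally, an exponential dependence on a power of the inverse accuracy is unavoidable already for bilevel problems.

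## 1. Introduction

Many learning tasks chain several optimization problems whose data are spread over a network. (Zhang et al., 2026) studied the problem

$$
\min_x F(x)\triangleq f_{K+1}(x,y_K^*(x)),\qquad y_k^*(x)=\arg\min_{y_k} f_k(y_k,y_{k-1}^*(x)),\quad k=1,\dots,K, \tag{1}
$$

where $y_0^*(x)=x$, $f_k=\frac1N\sum_{n=1}^N f_k^{(n)}$, and worker $n$ holds $f_1^{(n)},\dots,f_{K+1}^{(n)}$. They designed an algorithm for Eq. (1) with variance reduction, gradient tracking and compression. Each of these techniques had already been developed for the single-level problem

$$
\min_w\ \psi(w)\triangleq\frac1N\sum_{n=1}^N\psi_n(w). \tag{2}
$$

This raises a question: **can Eq. (1) be rewritten as Eq. (2), with $\psi_n$ built from the functions of worker $n$ alone, and at what price?** We call such a rewriting a *flattening*. A cheap flattening would carry single-level algorithms over to $K$ levels.

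On one machine, we can take $\psi=F$. Over a network, two difficulties arise:

- **Locality Challenge**: Both $F$ and the usual penalties $\|\nabla_1f_k\|^2$ are nonlinear in the averaged data, so they do not have the form of Eq. (2).
- **Priority Challenge**: In a weighted sum of the levels, a minimizer can distort an early variable to improve a later loss. The obvious remedy uses weights spanning a range exponential in $K$.

Auxiliary variables might overcome both difficulties. We show that they reduce the exponent from $K$ to $\sqrt K$, and no further.

### 1.1. Contribution

- Lower bound: Every flattening has size at least $c\min\{N,\exp(c\sqrt K+c\epsilon^{-1/3})\}$, where $\epsilon$ is the accuracy. This holds for arbitrary losses, even if Eq. (2) is solved globally. The $\sqrt K$ term holds when $F$ is convex and every lower-level Hessian is the identity.
- Algorithm design: We compute a hypergradient through all $K$ levels by solving only $\tilde O(\sqrt K)$ single-level problems. Merging them gives a flattening that matches the exponent $\sqrt K$ up to logarithmic factors. A second construction matches the linear dependence on $N$.

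## 2. Related Works

Algorithms for chains of the form (1) were developed by (Zhang et al., 2026) over networks and by (Wang & Ma, 2026) with first-order oracles. For bilevel problems, several reformulations are known. For example, (Kwon et al., 2023; Wang et al., 2023) use a value-function penalty, which leaves an inner maximization. (Hu et al., 2023) obtain an exact unconstrained minimization. However, it involves the inverse of the global Hessian, so it is not an average of local losses. (Ji, 2025; Chen et al., 2025) prove oracle lower bounds polynomial in the condition number, which do not exclude a polynomial-size flattening.

The closest question appears in property elicitation, which studies the statistics obtainable by minimizing an expected loss (Lambert et al., 2008; Frongillo & Kash, 2021). Recently, (Jia, 2026) showed that the $n$-th central moment needs $n$ identifiable coordinates, although two equations identify it. These results count coordinates and concern exact recovery. To our knowledge, no superpolynomial lower bound was known for approximate reformulations of Eq. (1), and no upper bound subexponential in $K$.

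Our proofs borrow several ideas. The lower bound combines the concavity of the Bayes risk, central to elicitation, with round elimination (Miltersen et al., 1998). Its many small rotations are modeled on the quantum Zeno effect (Misra & Sudarshan, 1977). The upper bound uses classical lexicographic weights (Sherali, 1982), a merit function similar to that of (Nesterov & Scrimali, 2011), accelerated proximal steps (Güler, 1992), and Maurey's sampling argument. For linear systems, a similar square-root saving comes from preconditioning by the symmetric part (Concus & Golub, 1976; Widlund, 1978).

## 3. Preliminaries

### 3.1. Problem Setup

All variables lie in $\mathbb R^d$, and $B\ge2$. The class $\mathcal P=\mathcal P(K,N,d,B)$ consists of the instances satisfying the following two assumptions for every worker $n$.

**Assumption 3.1.** For $k\le K$, we have $I\preceq\nabla^2_{11}f_k^{(n)}\preceq2I$ and $\|\nabla^2_{12}f_k^{(n)}\|\le1$. Both matrices are $1$-Lipschitz, and $\|\nabla_1f_k^{(n)}(0,0)\|\le B$.

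**Assumption 3.2.** The function $f_{K+1}^{(n)}$ is $2$-smooth, with $\|\nabla_2f_{K+1}^{(n)}\|\le2$ and $\|\nabla f_{K+1}^{(n)}(0,0)\|\le B$. Moreover, $F$ is $2$-smooth and $F(0)-\inf F\le2$.

This is a benign, noiseless subclass of the problems of (Zhang et al., 2026). The solution map of each level is $1$-Lipschitz, so sensitivities cannot grow exponentially with $K$.

A *$\tau$-minimizer* is a point whose value is within $\tau$ of the infimum.

**Definition 3.3.** An *$R$-stage procedure* consists of finite sets $\mathcal W_1,\dots,\mathcal W_R$, a tolerance $\tau\in(0,1]$, a rule for each worker, and a decoder $\pi$, all chosen independently of the instance. In stage $r$, worker $n$ forms a loss $\psi_n^r:\mathcal W_r\to[0,1]$ from its own functions and the earlier answers. The answer $w_r$ is any $\tau$-minimizer of the average loss. The procedure has *accuracy $\epsilon$* if

$$\|\nabla F(\pi(w_1,\dots,w_R))\|\le\epsilon$$

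for every instance in $\mathcal P$ and every such sequence of answers.

A *flattening* is a one-stage procedure, and its *size* is $\tau^{-2}\ln(4|\mathcal W|)$. We write $S^*$ for the infimum of the sizes of flattenings of accuracy $\epsilon$.

The size is the usual sample bound for estimating all losses to within $\tau$. Finiteness is only a normalization, since continuous problems are covered by taking nets (Corollary 5.2).

### 3.2. Challenges of Flattening

Consecutive stages can be merged at an exponential price.

**Lemma 3.4.** *An $R$-stage procedure with tolerance $\tau$ yields a flattening of the same accuracy on $\mathcal W_1\times\dots\times\mathcal W_R$ with tolerance $(\tau/4)^{R+1}$.*

Solving the levels one at a time takes order $K$ stages per hypergradient, which gives size $\exp(\tilde O(K))$ at fixed accuracy. To improve this, one stage must make progress on many levels at once.

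**Notations.** The letters $c,C$, with or without subscripts, denote positive absolute constants.

## 4. Algorithm

### 4.1. The Levels as One Contraction

Fix $y_0=x$. The vector $(y_1^*(x),\dots,y_K^*(x))$ is the fixed point of

$$
y\mapsto\big(y_k-\tfrac12\nabla_1f_k(y_k,y_{k-1})\big)_{k=1}^K. \tag{3}
$$

Let $H_k=\nabla_{11}^2f_k$ and $J_k=\nabla^2_{12}f_k$, evaluated at this point. The recursive Hessian-inverse-vector products of (Zhang et al., 2026) form the fixed point of

$$
z\mapsto\big(z_k-\tfrac12(H_kz_k-J_{k+1}^Tz_{k+1})\big)_{k=1}^K, \tag{4}
$$

where $J_{K+1}^Tz_{K+1}$ stands for $\nabla_2f_{K+1}$. The chain rule gives

$$
\nabla F(x)=\nabla_1f_{K+1}+(-1)^KJ_1^Tz_1. \tag{5}
$$

Both maps are averages of local maps. Each local Jacobian is block bidiagonal, with blocks of norm at most $1/2$. Rescale the $k$-th variable by $(1-\frac1{2K})^k$ in Eq. (3), and in the reverse order in Eq. (4). This changes distances by at most a factor of two and makes every local map a contraction with factor $\rho=1-\frac1{4K}$.

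### 4.2. Accelerated Fixed-Point Procedure

Let $A=\frac1N\sum_nA_n$ be a $\rho$-contraction, and put $m=1-\rho^2$. Deterministic methods that only evaluate $A$ need order $1/m$ steps in high dimension (Park & Ryu, 2022). Instead, we minimize

$$
g(y)=\max_{s\in\mathcal N}h_s(y),\qquad h_s(y)=\tfrac12\|A(s)-y\|^2-\tfrac{\rho^2}2\|s-y\|^2, \tag{6}
$$

where $\mathcal N$ is a fine net of a ball containing the fixed point. This function is $m$-strongly convex, however nonlinear $A$ is.

The key observation is that **a proximal step on $g$ takes only two single-level stages**. Given a center $u$, take points $s_1,\dots,s_L\in\mathcal N$ and vectors $v_1,\dots,v_L$ with $\sum_iv_i=0$. With $\Delta_i=s_i-u$ and $\bar\Delta=\frac1L\sum_i\Delta_i$, worker $n$ forms

$$
\mathcal E_n=\frac1L\sum_{i=1}^L\Big[\langle v_i+\rho^2\bar\Delta,\,A_n(s_i)-u\rangle-\tfrac12\|v_i\|^2-\tfrac{\rho^2}2\|\Delta_i\|^2\Big]-\tfrac{\rho^4}2\|\bar\Delta\|^2. \tag{7}
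$$

A *mean stage* estimates an average of bounded local vectors $b_n$ using the losses $\|w-b_n\|^2$. In all stages, variables range over nets of bounded sets, and losses are rescaled into $[0,1]$ by a common affine map.

---

**Algorithm 1** Accelerated fixed-point procedure

**Input:** $y^0=u^0=0$. For $t=0,1,\dots$:

1. Approximately maximize $\frac1N\sum_n\mathcal E_n$ over $(s_i,v_i)_{i\le L}$, with center $u^t$.
2. Use a mean stage to obtain $y^{t+1}\approx\frac1L\sum_iA(s_i)-\rho^2\bar\Delta$.
3. Set $u^{t+1}=y^{t+1}+\frac{1-\sqrt m}{1+\sqrt m}(y^{t+1}-y^t)$.

---

**Lemma 4.1.** *Let each $A_n:\mathbb R^D\to\mathbb R^D$ be a $\rho$-contraction with $\|A_n(0)\|\le\beta$, where $\rho,\delta\in(0,1)$ and $\beta\ge2$. Put $Q=\beta/(m\delta)$. Algorithm 1 finds the fixed point of $A$ to within $\delta$ in $O(m^{-1/2}\ln Q)$ stages, with tolerance $Q^{-O(1)}$ and $\ln|\mathcal W_r|\le DQ^{O(1)}$.*

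## 5. Theoretical Analysis

### 5.1. Optimal Size of a Flattening

**Theorem 5.1.** *Let $0<\epsilon\le1/4$, $B\ge CK^3$, $d\ge C(K^3+\epsilon^{-2/3})$, and $\Lambda=\ln(KB/\epsilon)$. Then*

$$
c\min\Big\{N,\ e^{c\sqrt K+c\epsilon^{-1/3}}\Big\}\ \le\ S^*\ \le\ d\,\min\Big\{Ne^{C\Lambda},\ e^{C\epsilon^{-2}\sqrt K\Lambda^2}\Big\}.
$$

**Corollary 5.2.** *Under the same conditions, suppose that each worker forms an $S$-smooth loss $\psi_n$ on $\mathbb R^D$, where $D$, $\|\nabla\psi_n(0)\|$ and $\psi(0)-\inf\psi$ are at most $S$. Suppose that, for every instance, a fixed decoder maps each $w$ with $\|\nabla\psi(w)\|\le1/S$ to an $\epsilon$-stationary point of $F$. Then $S\ge c(S^*)^{1/18}$.*

**Corollary 5.3.** *Fix $\epsilon\le1/4$, and let $d=B=K^4$, $N\ge2^{\sqrt K}$ and $K\to\infty$. Among procedures with $1/\tau$ and $\ln|\mathcal W_r|$ polynomial in $K$, $O(\sqrt K\ln K)$ stages suffice and $\Omega(\sqrt K/\ln K)$ are necessary.*

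*Remark* 5.4. The term $N$ corresponds to giving each worker its own block of variables. Below the exponential threshold, no flattening has a better dependence on $N$.

*Remark* 5.5. For stochastic problems, one would flatten sample by sample, so that $\psi(w)=\mathbb E_\xi[\psi(w;\xi)]$. The exponential lower bound then holds even for one worker. Indeed, take $\xi$ to be the random table of Appendix C and replace the empirical averages in Appendices C and D by expectations.

*Remark* 5.6. The upper bounds concern representation, and Step 1 of Algorithm 1 is a global nonconvex optimization. We do not claim a faster practical method. The exponent is tight in $K$ up to logarithms, but we do not determine its optimal power of $1/\epsilon$.

### 5.2. Unique Challenges and Proof Sketch

The lower bound must handle losses with no structure. We give each worker a table of noisy pointers in a wide tree, and the task is to follow the most frequent pointers. The true pointers are weak, while the subtrees off the path contain decoys that are twice as strong. A short answer cannot describe most decoys, so the loss attached to a pointer must be twice that attached to everything below it. Depth $T$ therefore forces a tolerance of about $2^{-T}$.

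A nonexpansive level cannot amplify a weak pointer. Instead, we follow it through $q$ small rotations, with total error $O(1/q)$. Following $T$ pointers requires $q\asymp T$, and hence $K\asymp T^2$ levels. The complete proof is in Appendices A–E.

## 6. Conclusion

In this paper, we determined how the cost of rewriting a distributed $K$-level problem as a single-level one grows with the numbers of levels and workers. Auxiliary variables reduce the exponent from $K$ to $\sqrt K$, and this is optimal. Therefore, no polynomial-size reformulation independent of the network size can replace multi-level algorithms.

## A. Basic Lemmas

*Proof of Lemma 3.4.* Put $a=\tau/4$ and $\psi_n=\sum_{r=1}^Ra^r\psi_n^r\in[0,1]$. Suppose that $w_r$ is not a $\tau$-minimizer of stage $r$, given the earlier answers. Replace it by a minimizer. This lowers $\psi$ by more than

$$a^r\tau-\sum_{s>r}a^s\ge2a^{r+1}>a^{R+1}.$$

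Hence every $a^{R+1}$-minimizer of $\psi$ is a valid sequence of answers. $\square$

**Lemma A.1.** *Let $h$ be $S$-smooth with $h(0)-\inf h\le S$, where $S\ge1\ge\epsilon$. Put $\lambda=\epsilon^2/(16S)$. Every $\lambda$-minimizer $w$ of $h+\frac\lambda2\|\cdot\|^2$ satisfies $\|w\|\le8S/\epsilon$ and $\|\nabla h(w)\|\le\epsilon$.*

*Proof.* Comparison with $0$ gives $\frac\lambda2\|w\|^2\le2S$. This proves the first bound and $\lambda\|w\|\le\epsilon/2$. The regularized function is $2S$-smooth, so its gradient at $w$ has norm at most $\sqrt{4S\lambda}=\epsilon/2$. $\square$

## B. Upper Bounds

### B.1. Proof of Lemma 4.1

**Step 1: The merit function.** The fixed point $y^*$ has norm at most $2\beta/m$. Let $\mathcal N$ be an $r$-net of this ball, with $r=m\delta/4$, and let $\hat y$ minimize $g$. Contraction gives $g(y^*)\le0$. For $s\in\mathcal N$ within $r$ of $y^*$, we have

$$g(\hat y)\ge\min_yh_s(y)=-\frac{\rho^2\|A(s)-s\|^2}{2m}\ge-\frac{2r^2}m.$$

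Strong convexity now yields $\|\hat y-y^*\|\le2r/m=\delta/2$.

**Step 2: The proximal step.** Let $G(u)=\min_y\{g(y)+\frac{\rho^2}2\|y-u\|^2\}$, with minimizer $p(u)$. For a distribution $\nu$ of $s\in\mathcal N$, write $a=A(s)-u$ and $\Delta=s-u$. Expanding the squares gives

$$\mathbb E_\nu h_s(y)+\tfrac{\rho^2}2\|y-u\|^2=\mathcal D(\nu)+\tfrac12\|y-y_\nu\|^2,$$

where $y_\nu=u+\mathbb E_\nu(a-\rho^2\Delta)$ and

$$\mathcal D(\nu)=\tfrac12\mathbb E_\nu\|a\|^2-\tfrac{\rho^2}2\mathbb E_\nu\|\Delta\|^2-\tfrac12\|\mathbb E_\nu(a-\rho^2\Delta)\|^2.$$

Evaluating at $y=p(u)$, we obtain

$$\|y_\nu-p(u)\|^2\le2\big(G(u)-\mathcal D(\nu)\big). \tag{8}$$

The optimality condition at $p(u)$ provides a distribution $\nu^*$ on the active pieces with $y_{\nu^*}=p(u)$, and thus $\mathcal D(\nu^*)=G(u)$. The empirical distribution $\nu$ of $L$ independent draws from $\nu^*$ satisfies

$$\mathbb E\,\mathcal D(\nu)=G(u)-\frac{\operatorname{Var}_{\nu^*}(a-\rho^2\Delta)}{2L}, \tag{9}$$

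so some $L$-tuple attains at least this value.

Finally, let $\nu$ be the empirical distribution of any $s_1,\dots,s_L$. Put $a_i=A(s_i)-u$, with mean $\bar a$. Using $\sum_iv_i=0$ in Eq. (7) gives

$$\frac1N\sum_n\mathcal E_n=\mathcal D(\nu)-\frac1{2L}\sum_i\|v_i-(a_i-\bar a)\|^2. \tag{10}$$

Set $\eta=m^{3/2}\delta/16$, and suppose that $\|u\|\le Q^{O(1)}$. All $a_i$ and $\Delta_i$ then have norm $Q^{O(1)}$. We restrict $(v_i)$ to a net of the centered tuples in a sufficiently large ball of radius $Q^{O(1)}$, so that $|\mathcal E_n|\le Q^{O(1)}$.

Choose $L$, the inverse mesh and the inverse tolerance to be $Q^{O(1)}$, so that sampling, discretization and inexact maximization each cost at most $\eta^2/24$. By Eqs. (8)–(10), every answer has $\|y_\nu-p(u)\|\le\eta/2$. A mean stage of accuracy $\eta/2$ therefore gives $\|y^{t+1}-p(u^t)\|\le\eta$. These sets satisfy $\ln|\mathcal W_r|=O(LD\ln Q)$.

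**Step 3: Acceleration.** The Moreau envelope $G$ has minimizer $\hat y$. It is $\rho^2$-smooth and $m\rho^2$-strongly convex, and $p(u)=u-\nabla G(u)/\rho^2$. Thus Algorithm 1 is Nesterov's method with gradient errors $\|e_i\|\le\rho^2\eta$.

For this method, with strong convexity $\mu$ and inverse condition number $m$, Proposition 4 of (Schmidt et al., 2011) states that

$$\sqrt{G(y^t)-G(\hat y)}\le(1-\sqrt m)^{t/2}\sqrt{2(G(y^0)-G(\hat y))}+\sqrt{2/\mu}\sum_{i=1}^t(1-\sqrt m)^{(t-i)/2}\|e_i\|.$$

Consequently,

$$\|y^t-\hat y\|\le2m^{-1/2}(1-\sqrt m)^{t/2}\|\hat y\|+4m^{-3/2}\eta.$$

By induction, this also justifies the bound on $\|u^t\|$ used in Step 2. After $O(m^{-1/2}\ln Q)$ iterations, the right-hand side is at most $\delta/2$. On histories that are not valid sequences of answers, we clip the losses to $[0,1]$. $\square$

### B.2. A Procedure With Few Stages

**Lemma B.1.** *Accuracy $\epsilon$ is attained in $O(\epsilon^{-2}\sqrt K\Lambda)$ stages, with tolerance $e^{-O(\Lambda)}$ and $\ln|\mathcal W_r|\le de^{O(\Lambda)}$.*

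*Proof.* Let $\|x\|=O(\epsilon^{-2})$ and $\delta=c\epsilon/K$. Apply Lemma 4.1 to Eq. (3), then to Eq. (4) with its matrices evaluated at the computed point. Finish with a mean stage for Eq. (5). Here $m\ge1/(4K)$ and $\ln Q=O(\Lambda)$.

The hypergradient formula contains a product of $2K$ matrices $H_k^{-1}$ and $J_k^T$. Each has norm at most one and is $1$-Lipschitz in $y$. Hence the estimate $\hat g$ has error $O(K\delta)\le\epsilon/4$.

Start from $x=0$. If $\|\hat g\|\le3\epsilon/4$, output $x$. Otherwise, replace $x$ by $x-\hat g/2$, which decreases $F$ by at least

$$\|\hat g\|^2/4-\epsilon\|\hat g\|/8\ge\|\hat g\|^2/12.$$

There are therefore $O(\epsilon^{-2})$ steps, each of length $O(1)$. $\square$

### B.3. A Flattening With Private Variables

**Lemma B.2.** *We have $S^*\le dNe^{O(\Lambda)}$.*

*Proof.* Use variables $x$, $(y_k)$ and $(v_{n,k})$. Put $y_0=x$, $\bar v_k=\frac1N\sum_nv_{n,k}$ and $\lambda=\epsilon^2/32$. Worker $n$ uses

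$$f_{K+1}^{(n)}(x,y_K)+\tfrac\lambda2\|x\|^2+2\sum_{k=1}^K\Big(\|v_{n,k}-\nabla_1f_k^{(n)}(y_k,y_{k-1})\|+\|\bar v_k\|\Big).$$

Assumption 3.1 gives $\|y_k-y_k^*\|\le\|\nabla_1f_k(y_k,y_{k-1})\|+\|y_{k-1}-y_{k-1}^*\|$. Hence the average loss is at least $F(x)+\frac\lambda2\|x\|^2$. Equality holds when $y=y^*(x)$ and the $v_{n,k}$ are the local gradients.

By Lemma A.1, every $\lambda$-minimizer has an $\epsilon$-stationary $x$. Since $\|y_k^*\|\le\|y_{k-1}^*\|+B$, some exact minimizer has all blocks of norm $e^{O(\Lambda)}$. Restrict each block to an $e^{-O(\Lambda)}$-net of such a ball, so that the minimum increases by at most $\lambda/2$. Subtract $f_{K+1}^{(n)}(0,0)$ and rescale. This gives tolerance $e^{-O(\Lambda)}$ and $\ln|\mathcal W|=O(NKd\Lambda)$. $\square$

## C. Key Doubling Inequality

Let $\mathcal A$ be an alphabet of $M\ge2$ letters, with uniform distribution $U$. A *node* is a word of length less than $T$. A *table* $\theta$ assigns a letter to every node. A *profile* $P$ assigns a distribution on $\mathcal A$ to every node, and $\theta\sim P$ draws the entries independently. Define the strong and weak pointers

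$$P_a^+=\tfrac12U+\tfrac12\delta_a,\qquad P_a^-=\tfrac34U+\tfrac14\delta_a=\tfrac12(U+P_a^+).$$

A profile *leads to* $a_1\cdots a_k$ if it equals $P^-_{a_j}$ at the node $a_1\cdots a_{j-1}$ for every $j\le k$.

Given losses $\psi(w;\theta)\in[0,1]$ on a finite set $\mathcal W$, put

$$\ell_w(P)=\mathbb E_{\theta\sim P}\psi(w;\theta),\qquad r_w(P)=\ell_w(P)-\min_{w'}\ell_{w'}(P).$$

**Lemma C.1.** *Let $\tau>0$. Suppose that a map $\pi:\mathcal W\to\mathcal A$ satisfies $\pi(w)=a_T$ whenever $P$ leads to $a_1\cdots a_T$ and $r_w(P)\le\tau$. Then*

$$\tau\le2^{1-T}+2\eta,\qquad\eta=\sqrt{\ln|\mathcal W|/(2M)}.$$

*Proof.* **Step 1: One node.** Fix the profile at all nodes but one. As functions of the remaining distribution, $\ell_w$ is affine and $r_w$ is convex. Let $w_0$ minimize $\ell_w(U)$. For uniform $a$ and any fixed $w$,

$$\mathbb E_a\,r_w(P_a^+)\ \ge\ \mathbb E_a\,r_{w_0}(P_a^+)\ \ge\ 2\,\mathbb E_a\,r_{w_0}(P_a^-). \tag{11}$$

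The first step uses $\mathbb E_aP_a^+=U$. The second uses convexity and $r_{w_0}(U)=0$.

**Step 2: The recursion.** Take a node $v$ of length $T-h$. Fix a profile $P$ outside the subtree rooted at $v$ that leads to $v$. Label the nodes $u$ of this subtree by independent uniform letters $\sigma(u)$, and place $P^+_{\sigma(u)}$ at each $u$. Define

$$\gamma_h=\inf_{v,P,w}\ \mathbb E_\sigma\,r_w(P,P_\sigma^+).$$

By Eq. (11) and the hypothesis, $\gamma_1\ge2\tau(1-1/M)\ge\tau$. We claim that

$$\gamma_h\ge2(\gamma_{h-1}-\eta)\qquad(h\ge2). \tag{12}$$

This implies $1\ge\gamma_T-2\eta\ge2^{T-1}(\tau-2\eta)$, as required.

Let $\Sigma=(\sigma_a)_{a\in\mathcal A}$ collect the labels of the subtrees rooted at the children $va$. Let $w_0=w_0(\Sigma)$ minimize $\ell_w(P,U,P_\Sigma^+)$, with a fixed tie-breaking rule. Applying Eq. (11) for each $\Sigma$ gives

$$\mathbb E_\sigma\,r_w(P,P_\sigma^+)\ge2\,\mathbb E_a\mathbb E_\Sigma\,r_{w_0}(P,P_a^-,P_\Sigma^+). \tag{13}$$

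Fix $a$. Obtain $\Sigma'$ from $\Sigma$ by resampling $\sigma_a$, and put $w'=w_0(\Sigma')$. Given $\Sigma'$, the point $w'$ is fixed, $\sigma_a$ is uniform, and the rest of the profile leads to $va$. Therefore,

$$\mathbb E\,r_{w'}(P,P_a^-,P_\Sigma^+)\ge\gamma_{h-1}. \tag{14}$$

**Step 3: Comparing $w_0$ and $w'$.** A draw from $P_\Sigma^+$ is obtained by erasing each label independently with probability $1/2$ and refilling the erased positions uniformly. Let $Z=(Z_a)_a$ be the partially erased labels. There is a function $\Psi_a$ with values in $[0,1]$, not depending on $\Sigma$, such that

$$\ell_w(P,P_a^-,P_\Sigma^+)=\mathbb E[\Psi_a(w,Z)\mid\Sigma].$$

The law of $((w',Z_{-a}),Z_a)$ is the product of the two marginals of $((w_0,Z_{-a}),Z_a)$. By Pinsker's inequality, replacing $w'$ by $w_0$ changes the left side of Eq. (14) by at most $\sqrt{I_a/2}$, where $I_a=I(Z_a;w_0,Z_{-a})$ is the mutual information.

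Let $E_a$ be the erasure pattern of $Z_a$, and let $\bar Z_a$ show exactly the labels that $Z_a$ erases. Since the erasure probability is $1/2$, replacing $Z_a$ by $\bar Z_a$ preserves its joint law with $(w_0,Z_{-a})$. Moreover, $E_a$ is independent of $(w_0,Z_{-a})$, and $\bar Z_a$ is independent of $Z$ given $E_a$. Hence

$$I_a=I(\bar Z_a;w_0,Z_{-a}\mid E_a)\le I(\bar Z_a;w_0,Z\mid E_a)=I(\bar Z_a;w_0\mid Z).$$

The variables $\bar Z_a$ are independent given $Z$, so

$$\sum_aI_a\le I\big((\bar Z_a)_a;w_0\mid Z\big)\le\ln|\mathcal W|.$$

Thus $\mathbb E_a\sqrt{I_a/2}\le\eta$. Together with Eqs. (13) and (14), this proves Eq. (12). $\square$

**Lemma C.2.** *Let $M,N\ge4^T$. Assign local functions to every table so that any $N$ tables give an instance in $\mathcal P$. Suppose that a fixed map $\mathbb R^d\to\mathcal A$ has the following property. Whenever $P$ leads to $a_1\cdots a_T$, with probability greater than $1/2$ over independent $\theta_1,\dots,\theta_N\sim P$, it sends every $\epsilon$-stationary point to $a_T$. Then $S^*\ge4^T/25$.*

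*Proof.* Given a flattening, put $\psi(w;\theta)=\frac1N\sum_n\psi_n(w;\theta)$ and $\eta'=\sqrt{\ln(4|\mathcal W|)/(2N)}$. By Hoeffding's inequality, with probability at least $1/2$,

$$\max_w\Big|\frac1N\sum_n\psi_n(w;\theta_n)-\ell_w(P)\Big|\le\eta'.$$

Some realization satisfies both this event and the event in the hypothesis. On it, each $w$ with $r_w(P)\le\tau-2\eta'$ is a $\tau$-minimizer, and so decodes to $a_T$. Either $\tau\le2\eta'$ or Lemma C.1 applies with tolerance $\tau-2\eta'$. In both cases,

$$\tau\le2^{1-T}+2\eta+2\eta'\le5\cdot2^{-T}\sqrt{\ln(4|\mathcal W|)}.\qquad\square$$

## D. Hard Instances

We use levels of the form

$$f_k^{(n)}(y_k,y_{k-1})=\tfrac12\|y_k\|^2-\langle y_k,g_k^{(n)}(y_{k-1})\rangle,$$

for which $y_k^*=\frac1N\sum_ng_k^{(n)}(y_{k-1}^*)$. Assumption 3.1 holds if each $g_k^{(n)}$ and its Jacobian are $1$-Lipschitz and $\|g_k^{(n)}(0)\|\le B$. Unused levels have the identity map. Unused coordinates are set to zero by the other maps and ignored by the upper level.

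We also use a standard consequence of Hoeffding's inequality for random sign vectors: in dimension $O(\alpha^{-2}\ln V)$, there are $V$ unit vectors whose pairwise inner products are at most $\alpha$ in absolute value.

### D.1. Many Levels

**Lemma D.1.** *The hypothesis of Lemma C.2 holds if $N\ge4^T$ and $C\le T\le c\sqrt K$.*

*Proof.* Let $M=4^T$, $q=C_1T$ for a large integer $C_1$, $\phi=\pi/(2q)$ and $\alpha=\phi^2$.

**Step 1: Rotations.** Let $(E_v)$ be an orthonormal basis indexed by the words of length at most $T$. For $0\le j<T$, define

$$\Omega_{j,\theta}=\sum_{|v|=j}\big(E_{v\theta(v)}E_v^T-E_vE_{v\theta(v)}^T\big),\qquad O_{j,\theta}=\exp(4\phi\,\Omega_{j,\theta}).$$

The matrix $O_{j,\theta}$ rotates each of the mutually orthogonal planes $\operatorname{span}(E_v,E_{v\theta(v)})$ by the angle $4\phi$. Let $X_j$ consist of the points

$$p_{v,a,i}=\cos(i\phi)E_v+\sin(i\phi)E_{va},\qquad|v|=j,\ a\in\mathcal A,\ 0\le i\le q.$$

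Each $O_{j,\theta}p_{v,a,i}$ has at most three nonzero coordinates.

**Step 2: Smooth nonexpansive maps.** Choose unit vectors $e_v$ with $|\langle e_u,e_v\rangle|\le\alpha$ for $u\ne v$, in dimension $d'=O(\alpha^{-2}T^2)=O(T^6)$. Let $\Pi$ be the linear map $E_v\mapsto e_v$. If $x$ has at most six nonzero coordinates, then

$$\big|\|\Pi x\|^2-\|x\|^2\big|\le5\alpha\|x\|^2.$$

Hence $\Pi p\mapsto(1-5\alpha)\Pi O_{j,\theta}p$ is a $1$-Lipschitz map from $\Pi X_j$ into the unit ball.

By Kirszbraun's theorem, a $1$-Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extend our map, project onto the unit ball, and convolve with the Gaussian of covariance $b^{-2}I$, where $b=\sqrt{d'}/\alpha=O(T^5)$. The resulting map $\tilde g_{j,\theta}$ is $1$-Lipschitz and takes values in the unit ball. Its Jacobian is $b$-Lipschitz, as seen by differentiating the Gaussian density. The convolution changes each value by at most $\sqrt{d'}/b=\alpha$. Therefore,

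$$\tilde g_{j,\theta}(\Pi p)=\Pi p+4\phi\,\Pi\Omega_{j,\theta}p+O(\phi^2)\qquad(p\in X_j). \tag{15}$$

**Step 3: The instance.** Level one has the constant map $be_\emptyset$. For $j=0,\dots,T-1$ in turn, worker $n$ uses $y\mapsto b\,\tilde g_{j,\theta_n}(y/b)$ on the next $q$ levels. This takes $1+qT\le K$ levels. All workers use

$$f_{K+1}(x,y)=\sqrt{1+\|x-y/b\|^2}.$$

The point $\bar y=y_K^*/b$ lies in the unit ball and does not depend on $x$. Since $d',b=O(K^3)$, the instance belongs to $\mathcal P$. Every $\frac14$-stationary point is within $1/\sqrt{15}$ of $\bar y$.

**Step 4: Following the path.** Let $P$ lead to $a_1\cdots a_T$. Put $v=a_1\cdots a_j$, $a=a_{j+1}$ and $p=p_{v,a,i}$, where $i<q$. Then

$$\Pi\Omega_{j,\theta}p=\cos(i\phi)e_{v\theta(v)}-\sin(i\phi)\mathbf 1[\theta(v)=a]\,e_v.$$

When $\theta(v)=a$, this is the tangent vector $p'=\cos(i\phi)e_{va}-\sin(i\phi)e_v$, which satisfies $\Pi p_{v,a,i+1}=\Pi p+\phi p'+O(\phi^2)$. When $\theta(v)\sim U$, its mean has norm at most $\sqrt{1/M+\alpha}+1/M$. Its mean under $P_a^-$ is therefore $p'/4+O(2^{-T}+\phi)$.

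The empirical mean over the workers deviates from this mean by at most $2/\sqrt N$ in expectation. With Eq. (15), we obtain

$$\mathbb E\Big\|\frac1N\sum_n\tilde g_{j,\theta_n}(\Pi p_{v,a,i})-\Pi p_{v,a,i+1}\Big\|=O(\phi^2+\phi2^{-T}).$$

The averaged maps are $1$-Lipschitz, so these errors add over the $qT$ levels:

$$\mathbb E\|\bar y-e_{a_1\cdots a_T}\|=O(T/q+T2^{-T})<1/8$$

for large $C_1$ and $T$. By Markov's inequality, this distance is at most $1/4$ with probability greater than $1/2$. Every $\epsilon$-stationary point is then within $0.51$ of $e_{a_1\cdots a_T}$. Distinct vectors $e_v$ are more than $1.3$ apart, so the nearest one with $|v|=T$ reveals $a_T$. $\square$

### D.2. High Accuracy

**Lemma D.2.** *For every $K\ge1$, the hypothesis of Lemma C.2 holds if $N\ge4^T$ and $C\le T\le c\epsilon^{-1/3}$.*

*Proof.* Let $\mathcal A$ consist of $4^T$ unit vectors in dimension $O(T)$, with pairwise inner products at most $1/2$ in absolute value, together with their negatives. Letters are at distance at least one, and $U$ has mean zero.

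Fix smooth, radially nonincreasing functions $\chi,\zeta$ with values in $[0,1]$. The function $\chi$ equals one up to radius $1/4$ and vanishes beyond $1/3$. The corresponding radii for $\zeta$ are $1/16$ and $1/8$. Split $x$ and $y$ into $T$ blocks, and define

$$g^k(x;\theta)=\sum_{v\in\mathcal A^{k-1}}\theta(v)\prod_{j<k}\chi(x^j-v_j),$$

$$h(x,y)=\sum_{k=1}^T(\|x^k\|-2)_+^2-\sum_{k=1}^Te^{-\|x^k-4y^k\|^2/2}\prod_{j<k}\zeta(x^j-4y^j).$$

The summands of $g^k$ have disjoint supports. Thus $g=(g^k)_k$ has first derivative $O(T)$, second derivative $O(T^{3/2})$, and $\|g(0;\theta)\|=1$. The function $h$ is $O(T^2)$-smooth, with $\|\nabla_2h\|=O(T^{3/2})$, $h\ge-T$ and $h(0,\cdot)\le0$.

Use the first-level map $g(x/(C_2T);\theta_n)$ and the upper-level function $h(x/(C_2T),y)/(C_2T^2)$. For large $C_2$, this instance is in $\mathcal P$ and uses $O(T^2)$ coordinates. We have

$$F(x)=\frac{\Phi(x/(C_2T))}{C_2T^2},\qquad\Phi(x)=h(x,\bar g(x)),\qquad\bar g=\frac1N\sum_ng(\cdot;\theta_n).$$

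Let $P$ lead to $a_1\cdots a_T$, and put $b^k=\frac4N\sum_n\theta_n(a_1\cdots a_{k-1})$. Then $\mathbb E\|b^k-a_k\|^2\le16/N$. With probability at least $1-1024T/N>1/2$, we have $\|b^k-a_k\|\le1/8$ for all $k$. Assume this event.

If $\zeta(x^j-b^j)\ne0$ for all $j<k$, then $\|x^j-a_j\|\le1/4$ for these $j$, and so $4\bar g^k(x)=b^k$. After the first vanishing factor, all later products vanish. Consequently, $\Phi(x)=h(x,b/4)$ for every $x$.

Suppose that $k$ is the first index for which $r=x^k-b^k$ has norm greater than $1/16$. Differentiate $\Phi$ in block $k$ along $r/\|r\|$. The later products contribute nonnegatively and $\|b^k\|\le2$, so

$$\|\nabla\Phi(x)\|\ge\|r\|e^{-\|r\|^2/2}+\frac{2(\|x^k\|-2)_+^2}{\|x^k\|+2}\ge c_0.$$

Here the first term suffices when $\|r\|\le5$, and the second suffices otherwise.

Thus, if $C_2^2T^3\epsilon<c_0$, every $\epsilon$-stationary point of $F$ satisfies $\|x^T/(C_2T)-a_T\|\le3/16$, where $x^T$ is the last block. The nearest letter is $a_T$. $\square$

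## E. Proof of Theorem 5.1 and Its Corollaries

*Proof of Theorem 5.1.* The upper bounds follow from Lemma B.2 and from Lemmas B.1 and 3.4.

For the lower bound, take

$$T=\Big\lfloor\min\big\{\log_4N,\ c\max\{\sqrt K,\epsilon^{-1/3}\}\big\}\Big\rfloor.$$

If $T\ge C$, Lemma C.2 together with Lemma D.1 or D.2 gives $S^*\ge4^T/25$. Otherwise, the claim follows from $S^*\ge1$ after decreasing the constants. $\square$

*Proof of Corollary 5.2.* Apply Lemma A.1 to $\psi$ with accuracy $1/S$, so that $\lambda=1/(16S^3)$. Let $\mathcal W$ be a $1/(6S^2)$-net of the ball of radius $8S^2$. By smoothness, it contains a $\lambda/2$-minimizer of the regularized average loss. Hence every $\lambda/2$-minimizer over $\mathcal W$ decodes correctly.

The local losses $\psi_n(w)-\psi_n(0)+\frac\lambda2\|w\|^2$ have magnitude $O(S^5)$ on $\mathcal W$. Rescaling gives a flattening with $\tau=\Omega(S^{-8})$ and $\ln|\mathcal W|=O(S\ln(2S))$. Therefore, $S^*=O(S^{18})$. $\square$

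*Proof of Corollary 5.3.* Lemma B.1 gives the upper bound. By Lemma 3.4, $R$ stages of polynomial size give $S^*\le\exp(O(R\ln K))$. Theorem 5.1 then forces $R=\Omega(\sqrt K/\ln K)$. $\square$
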